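# The estimation window needed for parameter convergence in adaptive robust predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polytopic parameter set estimates that have fixed facet directions and are updated from the last $N_\mu$ measurements. Existing analyses assert convergence whenever $N_\mu$ covers one persistently exciting window. We show that this fails under feedback, and we determine the worst-case order of the window that is needed. Consider $p$ parameters, tightly bounded i.i.d. disturbances, and bounded regressors that excite each direction to a fraction $1/\chi$ of their bound, with uniformly positive probability, every $T$ steps. For $p,T\ge12$ and $\chi\ge p^9$, the shortest window that guarantees almost sure convergence for all such closed loops is of order $Tp\log\chi$. The lower bound holds even under deterministic persistent excitation. For the sample-based predictive controller of Lu and Cannon with a small check threshold, we construct plants that are never persistently excited over the checked window length and that need an estimation window of more than $p-2$ checking cycles. We also prove that $O(p\log(p\chi))$ cycles suffice for this controller whenever the checked window is longer than the state dimension.

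## 1. Introduction

Adaptive robust Model Predictive Control (MPC) enforces constraints for all models in a parameter set and shrinks that set as data arrive. The exact set of unfalsified parameters can become arbitrarily complex. It is therefore usually replaced by a polytope with fixed facet directions, updated from a moving window of $N_\mu$ measurements. Block updates of this kind go back to Chisci et al. (1998), and fixed-complexity sets are used for MPC by Lorenzen et al. (2019), Lu et al. (2021) and Buerger and Cannon (2026).

Convergence of the exact set is well understood. Bai et al. (1998) prove it under Persistent Excitation (PE) and a tight disturbance bound. Li et al. (2024) and Xu and Li (2024) obtain rates for regressors that depend on past disturbances. Zeng et al. (2025) give a minimax lower bound, and Musavi et al. (2026) treat analytic nonlinear systems. However, these results use a data record that grows with the required accuracy, so they do not decide whether a fixed window suffices.

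For a fixed window, Lu et al. (2021, Theorem 3 and Corollary 3) state that convergence holds if $N_\mu$ is at least the length $N_u$ of a PE window; see also Lu and Cannon (2023, Section 2.2). Lu and Cannon (2022) weaken the hypothesis so that only an infinite sequence of windows need be exciting. They propose to enforce this condition by a sample-based check on one window at a time, with a randomised fallback input.

In this paper we ask how short the estimation window can be, and find that $N_\mu\ge N_u$ is not sufficient. Under the weakened PE condition no finite window suffices. Under regularly recurring excitation we prove matching upper and lower bounds of order $Tp\log\chi$, for $p,T\ge12$ and $\chi\ge p^9$. To our knowledge neither bound was previously known. We also show that the sample-based check need not produce any PE window, and that it nevertheless gives convergence with a sufficiently long estimation window.

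The proofs use the stopping-time idea of Li et al. (2024) and the volume argument behind centre-of-gravity cutting plane methods (Levin, 1965; Newman, 1965). The main new step is a feedback law that excites every window while keeping an unfalsified point on every facet.

Section 2 describes the estimator and the excitation conditions. Section 3 proves the bounds on the window. Section 4 establishes convergence for the sample-based controller, and Section 5 shows by example that this controller needs a long window.

*Notation:* The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The closed unit ball in $\mathbb R^n$ is $\mathbb B^n$, and $\mathbf 1$ is a vector of ones. We write $\mathbb P_t$, $\mathbb E_t$ for conditioning on the whole history up to the measurement of $x_t$, before $u_t$ is chosen. Arbitrary choices are made by fixed measurable rules.

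## 2. Parameter estimation in closed loop

The plant has state $x_t\in\mathbb R^{n_x}$, input $u_t\in\mathbb R^{n_u}$, disturbance $w_t\in\mathbb R^{n_w}$ and unknown parameter $\theta^*\in\mathbb R^p$:
$$
x_{t+1}=A(\theta^*)x_t+B(\theta^*)u_t+Fw_t. \tag{1}
$$
Controllers are causal and may be randomised. Thus $w_t$ is independent of everything that occurs up to and including the choice of $u_t$. We adopt the assumptions of Lu and Cannon (2022).

**Assumption 1 (Disturbance).** The $w_t$ are i.i.d., with zero mean and positive definite covariance, and lie in a known compact convex set $\mathcal W$.

**Assumption 2 (Model parameters).** $(A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p(A_i,B_i)[\theta]_i$, where the pairs are known and those with $i\ge1$ are linearly independent. A known bounded polytope $\Theta_0$ contains $\theta^*$, and $(A(\theta),B(\theta))$ is reachable for all $\theta\in\Theta_0$.

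**Assumption 3 (Tight bound).** For each $\eta>0$ there is $p_w(\eta)>0$ such that $\mathbb P\{\|w_t-w^0\|<\eta\}\ge p_w(\eta)$ for all $w^0\in\partial\mathcal W$.

### 2.1 Fixed-complexity parameter set

The regressor $\Phi_t=\Phi(x_t,u_t)$ is the matrix with columns $A_ix_t+B_iu_t$, $i=1,\dots,p$. The parameters consistent with one transition form the set
$$
\begin{aligned}
\Delta_{t+1}&=\{\theta: x_{t+1}-A(\theta)x_t-B(\theta)u_t\in F\mathcal W\}\\
&=\{\theta: Fw_t-\Phi_t(\theta-\theta^*)\in F\mathcal W\}.
\end{aligned}\tag{2}
$$
Let $\mathcal D_t=\bigcap_{k=t-N_\mu+1}^t\Delta_k$, with $\Delta_k=\mathbb R^p$ for $k\le0$. The estimate is $\Theta_t=\{\theta:\pi_i^\top\theta\le[\mu_t]_i\ \forall i\}$, where the finitely many normals $\pi_i$ are fixed and
$$
[\mu_t]_i=\max\{\pi_i^\top\theta:\theta\in\Theta_{t-1}\cap\mathcal D_t\}. \tag{3}
$$
Hence $\theta^*\in\Theta_t\subseteq\Theta_{t-1}$. We say that $\Theta_t$ *converges* if its diameter tends to zero. In all our examples the $\pi_i$ are the facet normals of $\Theta_0$.

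**Lemma 1.** Let $\mathcal Q=\{\theta:\pi_i^\top\theta\le[\mu]_i\ \forall i\}\subseteq\Theta_0$. Suppose that, for all $t$ and $i$, some $\theta\in\mathcal Q\cap\mathcal D_t$ satisfies $\pi_i^\top\theta=[\mu]_i$. Then $\mathcal Q\subseteq\Theta_t$ for all $t$.

**Proof.** If $\mathcal Q\subseteq\Theta_{t-1}$, then (3) gives $\mu_t\ge\mu$. The result follows by induction. ∎

### 2.2 Persistent excitation

The classical PE condition requires, for some $\epsilon_\Phi>0$ and all $t$, that
$$
\sum_{k=t}^{t+N_u-1}\Phi_k^\top\Phi_k\succeq\epsilon_\Phi I. \tag{4}
$$
The convergence lemma of Lu and Cannon (2022, Section 2.3) asks only for (4) at infinitely many $t$, together with $N_\mu\ge N_u$.

There is a natural reason to expect one window to suffice. By (4), any facet normal can be written as $-\sum_k\Phi_k^\top\lambda_k$. That facet moves close to $\theta^*$ if each $w_k$ nearly maximises $\lambda_k^\top Fw$ over $\mathcal W$. Under feedback, however, $\lambda_k$ depends on later regressors and hence on $w_k$ itself. The required event may then be impossible.

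**Example 2.** Let $x_{t+1}=(2\cdot\mathbf 1+\theta^*)^\top u_t+w_t$, with $\theta^*=0\in\mathbb R^3$ and $w_t$ uniform on $\mathcal W=[-1,1]$. Let $\Theta_0$ be the tetrahedron with vertices $(\pm1,0,1)$ and $(0,\pm1,-1)$.

Apply the inputs $(1,0,0)$ and $(0,1,0)$, and let $\sigma_1,\sigma_2\in\{\pm1\}$ be the signs of the two residuals $x_{t+1}-2\cdot\mathbf 1^\top u_t$. Then apply $(-\sigma_1,\sigma_2,1)$, followed by $N_\mu$ zero inputs, and repeat. Each burst satisfies (4) with $N_u=3$ and $\epsilon_\Phi=2-\sqrt3$.

During a burst, $\theta^\top u_t$ takes the values $\sigma_1,0,0$ at the vertex $(\sigma_1,0,1)$ and the values $0,\sigma_2,0$ at the vertex $(0,\sigma_2,-1)$. By (2), neither vertex is falsified. Each estimation window meets at most one burst, and every facet of a tetrahedron contains at least one of any two vertices. Lemma 1 therefore gives $\Theta_t=\Theta_0$ for all $t$. This construction works for every $N_\mu$.

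Excitation must therefore recur within the estimation window. We use the following condition, which is a variant of the small-ball condition used by Li et al. (2024).

**Definition 3.** A closed loop is *$(T,\chi)$-exciting* if there are $\tau,\gamma,\alpha>0$ with $\tau/\gamma\le\chi$ such that $\|\Phi_t\|\le\tau$ for all $t$ and
$$
\mathbb P_{jT}\Big\{\max_{jT\le k<(j+1)T}\|\Phi_ke\|\ge\gamma\Big\}\ge\alpha \tag{5}
$$
for every $j\ge1$ and every unit vector $e$ determined by the history at time $jT$.

We call $\{jT,\dots,(j+1)T-1\}$ a *period*. For bounded regressors, classical PE implies (5) with $T=N_u$, $\gamma^2=\epsilon_\Phi/N_u$ and $\alpha=1$.

## 3. Length of the estimation window

### 3.1 A sufficient window

**Theorem 4.** Let Assumptions 1–3 hold and let the closed loop be $(T,\chi)$-exciting. If
$$
N_\mu\ge LT,\qquad L=\lceil4p\ln(4p\chi)\rceil, \tag{6}
$$
then $\Theta_t$ converges with probability 1, whatever the facet normals.

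**Proof.** We first record a geometric fact. Let $\mathcal K\subset\mathbb R^p$ be a convex body on which $g^\top\vartheta$ has a range of length at least $\gamma$. For any section orthogonal to $g$, the body contains the two cones over that section whose apexes are extreme points in the directions $\pm g$. The cone volume formula then shows that $g^\top\vartheta$ has density at most $p/\gamma$ when $\vartheta$ is uniform on $\mathcal K$. Put $\nu=\gamma/(4p)$. The slab $|g^\top\vartheta|\le\nu$ contains at most half of the volume, so after replacing $g$ by $-g$ if necessary,
$$
\operatorname{vol}\{\vartheta\in\mathcal K:g^\top\vartheta\ge-\nu\}\le\tfrac34\operatorname{vol}\mathcal K. \tag{7}
$$

Fix $\eta>0$ and a run of $L$ consecutive periods. Starting from $\mathcal K=\mathbb B^p$, treat each period as follows. If $\mathcal K$ contains no unit vector, declare the period successful and leave $\mathcal K$ unchanged. Otherwise:

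1. Choose a unit vector $e\in\mathcal K$ at the start of the period. Let $k$ be the first instant of the period with $\|\Phi_ke\|\ge\gamma$. The period fails if there is none.
2. Set $\lambda=\pm\Phi_ke/\|\Phi_ke\|$ and $g=\Phi_k^\top\lambda$. Since $0,e\in\mathcal K$ and $|g^\top e|\ge\gamma$, the sign can be chosen so that (7) holds. Cut $\mathcal K$ down to the set on the left of (7).
3. Let $w^0\in\partial\mathcal W$ maximise $\lambda^\top Fw$ over $\mathcal W$. The period is successful if $\|w_k-w^0\|<\eta$.

The instant $k$ and the point $w^0$ are determined before $w_k$ is drawn. By (5) and Assumption 3, all $L$ periods are successful with conditional probability at least $(\alpha p_w(\eta))^L$.

Suppose that this happens. Since $\|g\|\le\tau$ for every cut, $\mathcal K$ always contains $(4p\chi)^{-1}\mathbb B^p$. But $(3/4)^L<(4p\chi)^{-p}$, so fewer than $L$ cuts were made, and the final $\mathcal K$ contains no unit vector. Every unit vector $e$ thus satisfies $g^\top e<-\nu$ for one of the cuts.

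At the time $t$ when the run ends, (6) ensures that all of its transitions are included in $\mathcal D_t$. For $\theta\in\mathcal D_t$ and each cut, (2) gives
$$
g^\top(\theta-\theta^*)\ge\lambda^\top F(w_k-w^0)\ge-\|F\|\eta .
$$
Consequently $\|\theta-\theta^*\|\le\|F\|\eta/\nu$, and (3) yields
$$
\Theta_t\subseteq\theta^*+\frac{\|F\|\eta}{\nu}\,\{\vartheta:\pi_i^\top\vartheta\le\|\pi_i\|\ \forall i\}.
$$
The set in braces is bounded because it has the same recession cone as $\Theta_0$.

Among infinitely many disjoint runs, at least one is successful with probability 1. Applying this with $\eta=1,\frac12,\frac13,\dots$ and using $\Theta_t\subseteq\Theta_{t-1}$ proves convergence. ∎

### 3.2 A matching lower bound

We use the following inequality of Grünbaum (1960): a closed half-space containing the centroid of a convex body contains at least a fraction $\exp(-1)$ of its volume.

**Theorem 5.** Let $d,J\ge1$ and $T\ge12$ be integers, and let $p=6(d+1)$. There is a plant satisfying Assumption 2, with $n_x=d$, $F=I$, $\mathcal W=\mathbb B^d$ and $\Theta_0=[-r,r]^p$ for some $r>0$, and a deterministic controller with bounded inputs, such that the following hold for all $\theta^*$ in a ball about the origin and all disturbance sequences in $\mathcal W$.

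(a) $\|\Phi_t\|\le\tau$ and $\max_{t\le k<t+T}\|\Phi_ke\|\ge\gamma$ for all $t$ and all unit vectors $e$, where $\tau/\gamma\le p^3\,2^{18J/d}$. In particular, (4) holds for all $t$ with $N_u=T$ and $\epsilon_\Phi=\gamma^2$.

(b) If $N_\mu\le\lfloor T/12\rfloor J$, then $\Theta_t=\Theta_0$ for all $t$.

For $d=1$ one can take $r=1/4$ for every $J$.

**Proof.** Define
$$
\rho=\frac{8^{-6J/d}}{d+1},\qquad \tau=2\sqrt p,\qquad \gamma=\frac{\rho}{22\sqrt p},\qquad \omega=\frac{8^{-6J}d^{-d/2}}{100}.
$$
Let $r=1/4$ if $d=1$ and $r=\omega/(5d)$ otherwise. Assume that $\|\theta^*\|\le r\omega\gamma/\tau^2$.

*The plant.* Let $C$ be the $6\times6$ circulant matrix with first row $(0,1,1,1,-1,-1)$. Its diagonal is zero, and each column has at least two entries of each sign. It is normal, with eigenvalues $1,1,1,-1,-1\pm2\sqrt3\,\mathrm i$. Hence $\|C^{-1}\|=1$ and $\|C\|<4$.

Split $\theta$ into six groups $(y_l,\bar\theta^l)\in\mathbb R\times\mathbb R^d$, and introduce the linear coordinates
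$$
\sigma(\theta)=C^{-\top}y,\qquad \xi^l(\theta)=\bar\theta^l-y_l\mathbf 1,\quad l=1,\dots,6 .
$$
With $\xi=(\xi^1,\dots,\xi^6)$, these satisfy
$$
\|\sigma\|\le\|\theta\|,\qquad \|\xi\|\le\sqrt{d+1}\,\|\theta\|,\qquad \|\theta\|\le\|\xi\|+4\sqrt{d+1}\,\|\sigma\|. \tag{8}
$$
The input consists of six pairs $(a_l,b^l)\in\mathbb R\times\mathbb R^d$, and the model is
$$
x_{t+1}=\sum_{l=1}^6\Big[a_l\,\xi^l(\theta)+\big(1-\sigma_l(\theta)\big)b^l\Big]+w_t .
$$
The parameterisation is injective by (8). Every model in $\Theta_0$ is reachable, since $|\sigma_l|\le\sqrt6\,r<1$.

For $z\in[-1,1]^d$, let $f_j(z)\in\Theta_0$ be the point whose $j$th group is $(0,rz)$ and whose $l$th group is $rC_{jl}\mathbf 1$ for $l\ne j$. At this point $(\sigma_j,\xi^j)=(r,rz)$, and $(\sigma_l,\xi^l)=0$ for $l\ne j$.

*The controller.* Let $h=\lfloor T/12\rfloor$. The input is zero except at the times $ih$, $i\ge0$, which we call *pulses*. The controller stores six compact convex sets $\mathcal Z^l$, initially equal to $[-1,1]^d$. At pulse $i$, group $l$ is *active* if $l\equiv i\pmod 6$, and the controller acts as follows.

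1. If $i\equiv lJ\pmod{6J}$, reset $\mathcal Z^l$ to $[-1,1]^d$.
2. For each $l$, take the centroid $\bar z$ of $\mathcal Z^l$ and two points $z_\pm\in\mathcal Z^l$ that realise its diameter. Of the two points $(d\bar z+z_\pm)/(d+1)$, let $c^l$ be the one farther from the value that $c^l$ had when group $l$ was last active. Either may be used if it has not yet been active.
3. Apply $a_l=1$ for the active group, $a_l=\gamma/\tau$ for the others, and $b^l=a_lc^l$.
4. After measuring the next state, replace each $\mathcal Z^l$ by $\{z\in\mathcal Z^l:f_l(z)\in\Delta_{ih+1}\}$.

At a pulse the regressor is given by
$$
\Phi\theta=\sum_l a_l\big(\xi^l(\theta)-\sigma_l(\theta)c^l\big),\qquad\text{so that}\qquad \Phi f_l(z)=ra_l(z-c^l). \tag{9}
$$
Since $\|c^l\|\le\sqrt d$, (8) gives
$$
\sum_l\|\xi^l-\sigma_lc^l\|\le\sqrt6\big(\|\xi\|+\sqrt d\,\|\sigma\|\big)\le\tau\|\theta\|. \tag{10}
$$
In particular $\|\Phi\|\le\tau$.

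*The stored sets remain large.* Each set undergoes at most $6J$ updates before it is reset. We claim that after $k\le6J$ updates,
$$
\operatorname{vol}\mathcal Z^l\ge2^d8^{-k}. \tag{11}
$$
Assume this for some $k<6J$ and consider the next update. The point $c^l$ is the centroid of a set $(d\mathcal Z^l+z_\pm)/(d+1)\subseteq\mathcal Z^l$, whose relative volume is $(d/(d+1))^d\ge\exp(-1)$. By Grünbaum's inequality, every closed half-space through $c^l$ contains at least a fraction $\exp(-2)$ of $\mathcal Z^l$.

Put $\tilde c=c^l+\Phi\theta^*/(ra_l)$. The bound on $\theta^*$ gives $\|\tilde c-c^l\|\le\omega$. By (2) and (9), a point $z\in\mathcal Z^l$ survives the update if and only if $\|w-\psi\|\le1$, where $\psi=ra_l(z-\tilde c)$. Note that $\|\psi\|\le3ra_l\sqrt d\le1$.

Write $w=\|w\|n$ with $\|n\|=1$, and suppose that $n^\top(z-c^l)\ge2\omega$. Then $n^\top\psi\ge ra_l\omega$. If $d\ge2$, we have
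$$
\|\psi\|^2\le9dr^2a_l\le2ra_l\omega\le2n^\top\psi .
$$
If $d=1$, the same conclusion $\|\psi\|^2\le2n^\top\psi$ holds because $n\psi=|\psi|\le1$. Thus $\|n-\psi\|\le1$. Since $\|\psi\|\le1$ and $w$ lies on the segment from $0$ to $n$, it follows that $\|w-\psi\|\le1$, so $z$ survives.

The part of the cube with $0\le n^\top(z-c^l)\le2\omega$ has volume at most $2\omega(2\sqrt d)^{d-1}\le2^d8^{-6J}/100$. The surviving fraction is therefore at least $\exp(-2)-1/100>1/8$. This proves (11), and shows that the controller is well defined.

*Proof of (b).* An estimation window contains at most $J$ pulses. If it contains none, then $\mathcal D_t=\mathbb R^p$. Otherwise at most one of its pulse indices is a multiple of $J$, so at least five of the stored sets are not reset within the window. For each such set $\mathcal Z^j$, (11) provides a point $z^j$ that survives all the pulses of the window. Thus $f_j(z^j)\in\Theta_0\cap\mathcal D_t$.

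Any five rows of $C$ contain both signs in every column. Hence every coordinate equals $r$ at one of these five points and $-r$ at another. Lemma 1 with $\mathcal Q=\Theta_0$ gives (b).

*Proof of (a).* A set lies in a cube whose side is the diameter of the set, so (11) implies $\operatorname{diam}\mathcal Z^l\ge2\cdot8^{-6J/d}$. The two candidates in step 2 are thus at least $2\rho$ apart. The values of $c^l$ at successive activations of group $l$ are therefore at least $\rho$ apart.

Any $T$ consecutive instants contain twelve consecutive pulses, and hence two successive activations of each group. Fix a unit vector $e$, with coordinates $(\sigma,\xi)$, and let $m$ be the maximum of $\|\Phi_ke\|$ over these instants. By (9) and (10), the inactive groups contribute at most $\gamma$ to $\|\Phi_ke\|$. So $\|\xi^l-\sigma_lc^l\|\le m+\gamma$ at both activations of group $l$. Subtracting the two vectors, and then substituting back, gives
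$$
|\sigma_l|\le2(m+\gamma)/\rho,\qquad\|\xi^l\|\le3\sqrt d\,(m+\gamma)/\rho .
$$
Now (8) yields $1\le11\sqrt p\,(m+\gamma)/\rho=(m+\gamma)/(2\gamma)$, so $m\ge\gamma$. Finally, $\tau/\gamma=\frac{22}{3}p^28^{6J/d}\le p^32^{18J/d}$. ∎

Uniform disturbances on $\mathbb B^d$ satisfy Assumptions 1 and 3. With $d=1$ and $T=J=12$ we obtain a scalar plant in which every window of length $N_u=12$ is persistently exciting, yet the estimate with $N_\mu=12$ never changes. The rule $N_\mu\ge N_u$ therefore fails under classical PE as well.

Let $M(p,T,\chi)$ be the least $N_\mu$ for which $\Theta_t$ converges with probability 1 in every $(T,\chi)$-exciting closed loop with $p$ parameters that satisfies Assumptions 1–3.

**Corollary 6.** There are absolute constants $c_1,c_2>0$ such that, for $p,T\ge12$ and $\chi\ge p^9$,
$$
c_1\,Tp\ln\chi\le M(p,T,\chi)\le c_2\,Tp\ln\chi .
$$
The same bounds hold if the closed loops are also required to satisfy (4) at all times with $N_u=T$.

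**Proof.** Theorem 4 gives the upper bound. If $p=6(d+1)$, apply Theorem 5 with $J=\lfloor\frac d{18}\log_2(\chi/p^3)\rfloor$, which ensures $\tau/\gamma\le\chi$. Since $\log_2(\chi/p^3)\ge\frac23\log_2\chi>18$, we have $J\ge1$ and $J\ge\frac d{54}\log_2\chi$. The lower bound follows from $d\ge p/12$ and $\lfloor T/12\rfloor\ge T/24$.

For other values of $p$, use the construction with $6\lfloor p/6\rfloor$ parameters. Append up to five decoupled plants $x^+=(1+[\theta]_i)u+w$, with $|[\theta]_i|\le1/2$, $u\equiv1$ and independent uniform disturbances. Property (a) is preserved because $\gamma\le1\le\tau$, and (3) acts separately on the decoupled parts. ∎

**Remark 7.** These are worst-case bounds, and the constants have not been optimised. The controller in Theorem 5 is designed to obstruct the estimator. Its ball of admissible $\theta^*$ is exponentially small in $J$, and so is $\Theta_0$ when $d\ge2$. Section 5 gives an obstruction produced by an MPC law, which applies to every interior point of a cube of unit side.

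## 4. Closed loop properties of sample-based MPC

We now recall the controller of Lu and Cannon (2022). Its predicted inputs are $Kx_{k|t}+v_{k|t}$ for $k<N$ and $Kx_{k|t}+s_{k|t}$ for $k\ge N$, where $K$ is quadratically stabilising on $\Theta_0$. The dither values $s_{k|t}$ are i.i.d. and independent of the disturbances. They lie in a compact convex set $\mathcal S$, and have zero mean and covariance at least $\epsilon_sI\succ0$.

The MPC problem minimises a quadratic cost over $\mathbf v_t=(v_{0|t},\dots,v_{N-1|t})$ for a nominal model $\hat\theta_t\in\Theta_t$. The terminal cost is the nominal infinite-horizon cost of $u=Kx$. A tube enforces bounded polytopic constraints $x\in\mathcal X$, $u\in\mathcal U$ for all parameters in $\Theta_t$ and all disturbances. It ends in a terminal set that is admissible and robustly invariant under $u=Kx+s$.

The *reference* $\hat{\mathbf v}_t$ is obtained by shifting the sequence adopted at time $t-1$ and appending a fresh dither value. By construction it is feasible whenever that sequence was feasible (Lu and Cannon, 2022, Section 4). Given initial feasibility, any succession of choices between optimum and reference therefore keeps
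$$
\|\Phi_t\|\le\tau:=\max_{\mathcal X\times\mathcal U}\|\Phi(x,u)\|.
$$

For a scenario $\zeta=(\theta,\mathbf w)\in\Theta_t\times\mathcal W^N$, let $\Psi_{\kappa|t}(\mathbf v,\zeta)$ be the sum of $\Phi^\top\Phi$ over the instants $t+\kappa,\dots,t+\kappa+N_u-1$. Terms before time $t$ use recorded data. Terms at times $t,\dots,t+N-1$ are simulated using $\mathbf v$ and $\zeta$. Later terms are simulated with the same $\theta$ and replaced by their expectations over the later dither and disturbances.

**Algorithm 1 (Lu and Cannon, 2022).** Let $T=N+N_u-1$, so that each period is one checking cycle. Fix a threshold $\varepsilon>0$. At time $t=jT+i$, with $0\le i<T$:

1. Update $\Theta_t$ and $\hat\theta_t$, and compute the optimum $\mathbf v^o_t$.
2. Draw $N_s$ independent scenarios uniformly from $\Theta_t\times\mathcal W^N$, using volume in the affine hull. With $\kappa=N-1-i$, let $\delta$ and $\hat\delta$ be the smallest eigenvalues of $\Psi_{\kappa|t}(\mathbf v_t^o,\zeta)$ and $\Psi_{\kappa|t}(\hat{\mathbf v}_t,\zeta)$ over these scenarios.
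3. Adopt $\mathbf v^o_t$ if $t=0$ or $\delta\ge\hat\delta+\varepsilon$. Otherwise adopt $\hat{\mathbf v}_t$. Apply the first input of the adopted sequence.

Throughout a period, the checked window consists of the last $N_u$ instants of that period.

Write $A_K(\theta)=A(\theta)+B(\theta)K$ and $(A_e,B_e)=\sum_{i=1}^p(A_i,B_i)[e]_i$, and define
$$
\epsilon_0=\epsilon_s\min_{\theta\in\Theta_0,\ \|e\|=1}\Big(\|B_e\|_F^2+\sum_{i=0}^{n_x-1}\big\|(A_e+B_eK)A_K(\theta)^iB(\theta)\big\|_F^2\Big).
$$
If the bracket vanished, reachability would give $A_e=0$ and $B_e=0$, contrary to Assumption 2. By compactness, $\epsilon_0>0$.

**Theorem 8.** Let Assumptions 1–3 hold, let the MPC problem be feasible at $t=0$, and let $N_u>n_x$ and $N_s\ge1$. Then the closed loop under Algorithm 1 is $(T,\chi)$-exciting with
$$
T=N+N_u-1,\qquad\chi=2\tau\sqrt{N_u/\min\{\varepsilon,\epsilon_0\}} .
$$
Hence $\Theta_t$ converges with probability 1 if $N_\mu\ge T\lceil4p\ln(4p\chi)\rceil$.

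**Proof.** Condition on the history at the start of a period $j\ge1$, and fix a unit vector $e$. Let $\epsilon_1=\min\{\varepsilon,\epsilon_0\}$. Let $G$ be the sum of $\|\Phi_ke\|^2$ over the checked window, and let $\mathcal E=\{G\ge\epsilon_1/4\}$. Since $0\le G\le N_u\tau^2$, under any conditioning
$$
\mathbb E\,G\ge\epsilon_1/2\quad\Longrightarrow\quad\mathbb P(\mathcal E)\ge\alpha_0:=\frac{\epsilon_1}{4N_u\tau^2}. \tag{12}
$$
For $i=0,\dots,T$, let $Q_i$ be the probability of $\mathcal E$ when the check is used in the first $i$ steps of the period and the reference is adopted afterwards. Algorithm 1 corresponds to $Q_T$.

For $i=0$, every input in the checked window has the form $Kx_k+s_k$ with fresh dither. At the last instant $k$ of the window,
$$
\Phi_ke=B_es_k+\sum_{m=0}^{n_x-1}(A_e+B_eK)A_K(\theta^*)^mB(\theta^*)s_{k-1-m}+R,
$$
where $R$ is independent of the displayed dither values. Here we have used $N_u>n_x$, as in Lu and Cannon (2023, Theorem 3). Thus $\mathbb E\,G\ge\epsilon_0$, and $Q_0\ge\alpha_0$.

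The processes defining $Q_i$ and $Q_{i+1}$ agree until the scenarios are drawn at $t=jT+i$. Condition on everything before this draw, including $\mathbf v_t^o$ and $\hat{\mathbf v}_t$. Let $q^o$ and $\hat q$ be the probabilities of $\mathcal E$ if the optimum or the reference, respectively, is adopted now and the reference is adopted afterwards. The first process gives $\hat q$. The second gives $aq^o+(1-a)\hat q$, where $a$ is the probability that the optimum is accepted. There are two cases.

*Case 1: $e^\top\Psi_{\kappa|t}(\mathbf v^o_t,(\theta^*,\mathbf w))e\ge\varepsilon/2$ for all $\mathbf w\in\mathcal W^N$.* If the optimum is adopted, this quadratic form is the expectation of $G$ given the next $N$ disturbances $\mathbf w$. By (12), $q^o\ge\alpha_0$. Therefore $aq^o+(1-a)\hat q\ge\alpha_0\hat q$.

*Case 2: the quadratic form is less than $\varepsilon/2$ at some $\zeta^0=(\theta^*,\mathbf w^0)$.* We adapt the sampling argument of Lu and Cannon (2022, Section 4.1). The matrix $\Psi_{\kappa|t}$ is a polynomial in the scenario, the decision variables and the recorded data, all of which lie in fixed bounded sets. It therefore has a Lipschitz constant in $\zeta$ that does not depend on time or history. So there is a fixed $\beta\in(0,1)$ such that the quadratic form is less than $\varepsilon$ on
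$$
(1-\beta)\zeta^0+\beta(\Theta_t\times\mathcal W^N).
$$
By convexity this is a subset of $\Theta_t\times\mathcal W^N$, and its relative volume is at least $\alpha_1:=\beta^{p+Nn_w}$. If the first scenario falls in it, then $\delta<\varepsilon\le\hat\delta+\varepsilon$ and the optimum is rejected. Therefore $aq^o+(1-a)\hat q\ge\alpha_1\hat q$.

Averaging gives $Q_{i+1}\ge\min\{\alpha_0,\alpha_1\}Q_i$, and so $Q_T\ge\alpha:=\alpha_0\min\{\alpha_0,\alpha_1\}^T$. On $\mathcal E$, some instant of the period has $\|\Phi_ke\|^2\ge\epsilon_1/(4N_u)$. This proves (5), and Theorem 4 gives convergence. ∎

The window in Theorem 8 can be computed offline and does not depend on $N_s$.

## 5. Example

Theorem 8 does not assert that any window satisfies (4). The theorem in Section 4.1 of Lu and Cannon (2022) does assert this for $N_u>n_x$, and the following example shows that it is false. The check credits a future dither value with its covariance, which has full rank, although the realised value may excite only one direction.

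**Theorem 9.** Let $N\ge1$, $N_u\ge3$ and $p=q+1$, where $q\ge2$ is a power of two. There is an initially feasible MPC design with $n_x=2$ and $\Theta_0=[1,2]^p$, satisfying Assumptions 1–3, with the following properties. For every $N_s\ge1$, every sufficiently small $\varepsilon>0$ and every $\theta^*$ in the interior of $\Theta_0$, with probability 1 under Algorithm 1:

(a) the matrix on the left of (4) is singular for every $t$;

(b) $\Theta_t$ does not converge if $N_\mu\le(p-2)(N+N_u-1)$.

**Proof.** Split $u=(u',u'')$ and $\theta=(\theta',\theta'')$ in $\mathbb R^q\times\mathbb R$, and split $v$ and $s$ in the same way. With $a=7^{-N}/16$ and $x=(y,z)$, take the model
$$
y_{t+1}=\theta'^\top u'_t+w_t,\qquad z_{t+1}=az_t+\theta''u''_t+w_t,\qquad x_0=(0,1).
$$
Let $\mathcal W=[-1,1]$, with $w_t$ uniform on $\{\frac12\le|w|\le1\}$. Take $K=0$ and the stage cost $\|x\|^2+\|u\|^2$, so that the terminal cost is $y^2+z^2/(1-a^2)$.

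Let $h_1,\dots,h_q\in\{\pm1\}^q$ be the mutually orthogonal rows of a Hadamard matrix. Let $s'$ be uniform on the $2q$ points $\pm\sqrt{N_u}\,h_i$, so that $\mathbb E\,s's'^\top=N_uI$. Independently, let $s''$ be uniform on $[-2a^{N+1},2a^{N+1}]$. Assume that $\varepsilon\le12a^{2N+2}$.

Choose a box $\mathcal U$ containing $[-1,1]^p$ and the convex hull $\mathcal S$ of the dither values. Use one large box, robustly invariant for all inputs in $\mathcal U$, as the state constraint, the terminal set and every tube cross-section. The constraints then reduce to $v_{k|t}\in\mathcal U$.

*The optimal sequence.* The cost decouples, and the optimum has $v'_{k|t}=0$ for all $k$. For the second subsystem, put $b=\hat\theta''_t\in[1,2]$. The unconstrained solution starts from $\hat z_0=z_t$ and is given by $P_N=1/(1-a^2)$ and
$$
P_k=1+\frac{a^2P_{k+1}}{1+b^2P_{k+1}},\qquad \hat z_{k+1}=\frac{a\hat z_k}{1+b^2P_{k+1}},\qquad v''_{k|t}=-bP_{k+1}\hat z_{k+1}.
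$$
Here $1\le P_k\le4/3$, so $1\le bP_k\le1+b^2P_k<7$. Since $7^{-N}=16a$, it follows that $16a^{k+2}|z_t|\le|v''_{k|t}|\le a^{k+1}|z_t|$.

We claim that the state, the optimum and (for $t\ge1$) the reference satisfy
$$
\tfrac14\le|z_t|\le2,\qquad4a^{k+2}\le|v''_{k|t}|\le2a^{k+1},\qquad|\hat v''_{k|t}|\le2a^{k+2}. \tag{13}
$$
The first bound holds at $t=0$ and implies the second, so the unconstrained optimum is feasible. If (13) holds at time $t$, the $k$th entry of the adopted sequence is at most $2a^{k+1}$ in magnitude. Shifting it and appending $s''$ gives the third bound at $t+1$. Also $|z_{t+1}-w_t|\le6a<\frac14$, which gives the first bound at $t+1$. This proves (13).

*The check.* We have $\Phi^\top\Phi=\operatorname{diag}(u'u'^\top,(u'')^2)$, so $\Psi_{\kappa|t}$ does not depend on the scenario. Consider $t=jT+i$ with $i\le N_u-2$ and $t\ge1$. The checked window then includes the prediction steps $N-1$ and $N$.

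Step $N$ contributes an expectation, so the upper block of $\Psi_{\kappa|t}$ is at least $N_uI$ for both sequences. The last diagonal entry is at most $N_u$, and is therefore the smallest eigenvalue. Its recorded and expected terms are the same for both sequences. By (13), each remaining term is larger for the optimum, and step $N-1$ alone gives
$$
\delta-\hat\delta\ge(16-4)a^{2N+2}\ge\varepsilon .
$$
Thus the optimum is adopted at steps $i=0,\dots,N_u-2$ of every period.

The last of these sequences sets $u'$ to zero up to step $N_u-2+N-1=T-2$. Neither a later optimum nor a later reference changes these zeros. Hence $u'_t=0$ except possibly at the last step of each period, where $u'_t$ is a multiple of some $h_i$.

*The estimate.* Since $N_u\le T$, any $N_u$ consecutive instants contain at most one non-zero $u'_t$. As $q\ge2$, this proves (a).

If $N_\mu\le(q-1)T$, each estimation window contains at most $q-1$ non-zero values of $u'_t$. Some $h_i$ is orthogonal to all of them. Choose $r>0$ so that $\mathcal Q=\theta^*+[-r,r]^q\times\{0\}$ lies in $\Theta_0$. By (2), the opposite vertices $\theta^*\pm r(h_i,0)$ of $\mathcal Q$ both belong to $\mathcal D_t$. Lemma 1 gives $\mathcal Q\subseteq\Theta_t$ for all $t$, which proves (b). ∎

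When $N_u\ge q$, dither alone would make a window persistently exciting with positive probability. In that case the failure in (a) is caused by the check, and neither a longer PE window nor more samples removes it for all plants. Theorem 8 still applies to this example, so a long estimation window gives convergence although (4) never holds.

## 6. Conclusions

Under feedback, one persistently exciting window does not ensure convergence of a fixed-complexity parameter set. For tightly bounded i.i.d. disturbances and $(T,\chi)$-exciting closed loops with $p,T\ge12$ and $\chi\ge p^9$, the necessary and sufficient worst-case window is of order $Tp\log\chi$.

For the sample-based MPC law with $N_u>n_x$, an estimation window of $O(p\log(p\chi))$ checking cycles guarantees convergence, whereas $p-2$ cycles can be too few. Whether the logarithmic factor is needed for this particular controller remains open.
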